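# A SHORT PROOF OF THE CENTRAL LIMIT THEOREM FOR IMPORTANCE SAMPLING QUANTILE ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Glynn (1996) stated a central limit theorem for four importance sampling quantile estimators. We obtain all four limits from one identity and one application of dominated convergence to a characteristic function. We assume that the likelihood ratio has a finite second moment and that the distribution function has a positive derivative at the quantile. The variance originally stated for the fourth estimator is incorrect in general, and we supply the correct one. We also reprove Glynn's efficiency bound for positively tilted i.i.d. sums without Cramér's theorem.

*Keywords:* quantiles, importance sampling, central limit theorem, control variates.

## 1 Introduction

Fix $0<p<1$, and let $\alpha=\inf\{t:F(t)\ge p\}$ be the $p$'th quantile of a distribution function $F$. Critical values of tests and measures of financial risk are quantiles with $p$ near 0 or 1. Direct simulation then puts few observations near $\alpha$, so one samples from another distribution and reweights.

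Glynn (1996) proposed four estimators of this kind. He derived their central limit theorem (CLT), under a third moment condition, from the Berry–Esséen theorem and, for the two ratio estimators, from the Edgeworth theory of Bhattacharya and Ghosh (1978). Later authors avoided the third moment for unnormalized estimators; see Ahn and Shyamalkumar (2011), Chu and Nakayama (2012), and, for adaptive sampling, He et al. (2021). The simplest route we know in this literature is that of Chu and Nakayama, which follows Ghosh (1971). It combines the classical CLT at $\alpha$, a variance bound for increments near $\alpha$, and an inversion lemma. It also yields a Bahadur representation, which we do not seek.

The proof in Section 2 needs none of these three ingredients and does not treat ratios separately. Each of the four estimators is *exactly* the point where a monotone i.i.d. sum crosses zero, and the four sums differ only in one constant. We compute the characteristic function of that sum directly. The only theorems quoted are dominated convergence and Lévy's continuity theorem.

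The devices involved are classical. Passing from a quantile to the distribution function is also Glynn's first step. The argument closest in outline to ours is that of Huber (1964) for monotone estimating equations, which ends with Lindeberg's theorem; see also Serfling (1980, Chapter 7). Clearing a random denominator is the method of Fieller (1954), and Owen (2025) treats self-normalized importance sampling through estimating equations. For the likelihood ratio as a control variate, see Hesterberg (1995). The characteristic function calculation is the textbook one for the i.i.d. CLT. Our point is that this calculation, which the other routes take as given before they begin, already suffices for all four quantile estimators.

Section 3 gives a counterexample to Glynn's fourth variance formula. Section 4 treats his efficiency theorem.

## 2 The Basic Argument

Let $F$ be absolutely continuous with respect to a distribution $\tilde F$. Under $\tilde P$, with expectation $\tilde E$, let $X,X_1,X_2,\ldots$ be i.i.d. with distribution $\tilde F$, and let $L,L_1,L_2,\ldots$ be the corresponding values of $dF/d\tilde F$. Thus

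$$L\ge0,\qquad \tilde EL=1,\qquad \tilde E[L\,I(X\le t)]=F(t). \tag{1}$$

With $\bar L_n=n^{-1}\sum_{j=1}^nL_j$, Glynn's estimators of $F$ are

$$
\begin{aligned}
\tilde F_{1n}(t)&=\frac1n\sum_{j=1}^nL_jI(X_j\le t), &\qquad \tilde F_{3n}(t)&=\tilde F_{1n}(t)/\bar L_n,\\
\tilde F_{2n}(t)&=1-\frac1n\sum_{j=1}^nL_jI(X_j>t), &\qquad \tilde F_{4n}(t)&=\tilde F_{2n}(t)/\bar L_n,
\end{aligned}
$$

and his estimators of $\alpha$ are $\tilde\alpha_{kn}=\inf\{t:\tilde F_{kn}(t)\ge p\}$.

We allow the values $\pm\infty$; the convergence of distribution functions proved below shows that their probability tends to zero. On $\{\bar L_n=0\}$, the last two estimators may be defined arbitrarily. By (1), this event has probability $\tilde P(L=0)^n\to0$.

**Theorem 1** *Let $\tilde EL^2<\infty$, and let $F$ have a derivative $F'(\alpha)>0$ at $\alpha$. Put $(c_1,c_2,c_3,c_4)=(0,\,1,\,p,\,1+p)$. Then, for $k=1,\ldots,4$,*

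$$n^{1/2}(\tilde\alpha_{kn}-\alpha)\Rightarrow\sigma_kN(0,1)$$

*as $n\to\infty$, where $F'(\alpha)^2\sigma_k^2$ is the variance under $\tilde P$ of $L\,(I(X\le\alpha)-c_k)$. Explicitly,*

$$
\begin{aligned}
F'(\alpha)^2\sigma_1^2&=\tilde E[L^2I(X\le\alpha)]-p^2,\\
F'(\alpha)^2\sigma_2^2&=\tilde E[L^2I(X>\alpha)]-(1-p)^2,\\
F'(\alpha)^2\sigma_3^2&=\tilde E[L^2(I(X\le\alpha)-p)^2],\\
F'(\alpha)^2\sigma_4^2&=\tilde E[L^2(I(X>\alpha)+p)^2]-1.
\end{aligned}
$$

**Proof:** Fix $k$, put

$$W(t)=L\,I(X\le t)-p-c_k(L-1),$$

and define $W_j(t)$ in the same way from $(X_j,L_j)$. When $\bar L_n>0$, the function $\tilde F_{kn}$ is non-decreasing and right-continuous. Clearing the denominator if $k=3$ or $4$, we get

$$\tilde\alpha_{kn}\le t\iff\tilde F_{kn}(t)\ge p\iff\sum_{j=1}^nW_j(t)\ge0. \tag{2}$$

Fix $x\ne0$, and write $t_n=\alpha+xn^{-1/2}$ and $V_n=W(t_n)$. Since $F$ is continuous at $\alpha$, we have $F(\alpha)=p$ and $\tilde E[L\,I(X=\alpha)]=0$. In particular, $L=0$ a.s. on $\{X=\alpha\}$. Also, $\tilde EW(t)=F(t)-p$ by (1). Hence

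$$n^{1/2}\tilde EV_n\to xF'(\alpha),\qquad V_n\to W(\alpha)\ \text{ a.s.},\qquad |V_n|\le2L+1,$$

and $W(\alpha)$ has mean zero and standard deviation $s=F'(\alpha)\sigma_k$.

For real $y$, the function $R(y)=e^{iy}-1-iy$ satisfies $|R(y)|\le y^2/2$, and $R(y)=-y^2/2+o(y^2)$ as $y\to0$. So, for each real $u$, the variables $nR(un^{-1/2}V_n)$ converge a.s. to $-u^2W(\alpha)^2/2$ and are bounded in modulus by the integrable variable $u^2(2L+1)^2/2$. By dominated convergence,

$$
n\big(\tilde Ee^{iun^{-1/2}V_n}-1\big)=iu\,n^{1/2}\tilde EV_n+\tilde E\big[nR(un^{-1/2}V_n)\big]\to iuxF'(\alpha)-\frac{u^2s^2}{2}. \tag{3}
$$

For complex numbers, $n(z_n-1)\to z$ implies $z_n^n\to e^z$. Thus, by independence, the characteristic function of $n^{-1/2}\sum_{j=1}^nW_j(t_n)$ converges pointwise to that of $xF'(\alpha)+sN(0,1)$. By Lévy's continuity theorem (Feller (1971), Section XV.3), pointwise convergence to a characteristic function implies convergence in distribution. Because $x\ne0$, the limit has no atom at zero, even if $s=0$. Now (2) gives

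$$
\begin{aligned}
\tilde P\big(n^{1/2}(\tilde\alpha_{kn}-\alpha)\le x\big)&=\tilde P\Big(n^{-1/2}\sum_{j=1}^nW_j(t_n)\ge0\Big)+o(1)\\
&\to P\big(xF'(\alpha)+sN(0,1)\ge0\big)=P\big(\sigma_kN(0,1)\le x\big).
\end{aligned}
$$

This holds for a dense set of $x$, which proves the theorem. □

Glynn assumes $\tilde EL^3<\infty$ and the same condition on $F$, so Theorem 1 applies whenever his hypotheses hold. The first three variances agree with his. The fourth is discussed in the next section.

The moment condition served only to dominate $W(t)$, for $t$ near $\alpha$, by a square integrable variable. For $k=1$ we have $W(t)=L\,I(X\le t)-p$, so it is enough that $\tilde E[L^2I(X\le\alpha+\delta)]<\infty$ for some $\delta>0$. For $k=2$ we have $W(t)=1-p-L\,I(X>t)$, so it is enough that

$$\tilde E[L^2I(X>\alpha-\delta)]<\infty\quad\text{for some }\delta>0. \tag{4}$$

## 3 An Example for the Fourth Estimator

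In place of our $\sigma_4^2$, Glynn (1996) gives

$$\tilde E\big[L^2(I(X>\alpha)-(1-p))^2\big]/F'(\alpha)^2. \tag{5}$$

Since $I(X>\alpha)-(1-p)=p-I(X\le\alpha)$, this equals $\sigma_3^2$. It is the right variance if one normalizes only the tail sum and estimates $F(t)$ by

$$1-\frac{1}{n\bar L_n}\sum_{j=1}^nL_jI(X_j>t).$$

That function is identical to $\tilde F_{3n}$, so this reading of the original statement is covered by the case $k=3$. For $\tilde F_{4n}=\tilde F_{2n}/\bar L_n$, the estimator actually defined there, (5) can fail even when $L$ is bounded.

Take $F$ uniform on $(0,1)$ and $p=1/2$, so that $\alpha=1/2$ and $F'(\alpha)=1$. Give $\tilde F$ density $1/2$ on $(0,1/2]$ and $3/2$ on $(1/2,1)$. Then $L$ equals $2$ on the first interval and $2/3$ on the second, and (5) equals $\tilde EL^2/4=1/3$.

If $r$ is the fraction of the sample lying in $(0,1/2]$, then

$$\tilde F_{2n}(1/2)=\frac{1+2r}{3},\qquad\bar L_n=\frac{2+4r}{3}.$$

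Hence $\tilde F_{4n}(1/2)=1/2$ for every sample. It follows that $\tilde\alpha_{4n}\le1/2$, and that, for $t<1/2$, we have $\tilde\alpha_{4n}\le t$ exactly when $(t,1/2]$ contains no observation. For $\varepsilon>0$ and $n>4\varepsilon^2$, therefore,

$$\tilde P\big(n^{1/2}|\tilde\alpha_{4n}-\alpha|\ge\varepsilon\big)=\big(1-\tfrac12\varepsilon n^{-1/2}\big)^n\to0.$$

The limit law thus has variance $0$ rather than $1/3$. This calculation does not use Theorem 1, and it agrees with it, because here $L\,(I(X>\alpha)+p)=1$ a.s.

## 4 Asymptotic Efficiency

Glynn's second theorem concerns extreme quantiles of $X=S_m=Y_1+\cdots+Y_m$, where the $Y_j$ are i.i.d. under the original probability $P$. Put $\phi(\theta)=\log Ee^{\theta Y_1}$, and take $p=1-e^{-\beta m}$ with $\beta>0$. Under $\tilde P$, the $Y_j$ are i.i.d. with the tilted law $e^{\theta y-\phi(\theta)}P(Y_1\in dy)$, where

$$\theta\phi'(\theta)-\phi(\theta)=\beta. \tag{6}$$

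Equation (6) may also have a negative root. As in Glynn's proof, the positive root is the one intended. The likelihood ratio is $L=\exp(-\theta S_m+m\phi(\theta))$, which is bounded on $\{S_m>\alpha-\delta\}$, so (4) holds.

Glynn locates $\alpha$ by Cramér's theorem. Only a lower bound on $\alpha$ is needed, however. We get it by applying the familiar change of measure step from Cramér's lower bound to the single tilt already at hand.

**Theorem 2** *Let $\theta>0$ solve (6), with $\phi$ finite in a neighborhood of $\theta$. Then, for all sufficiently large $m$,*

$$\tilde E[L^2I(S_m>\alpha)]\le\exp(-2\beta m+2\theta m^{1/2}).$$

**Proof:** Under $\tilde P$, the $Y_j$ have mean $\phi'(\theta)$ and finite variance. The variance is positive, since a constant $Y_1$ would make the left side of (6) vanish. Put $Z_m=m^{-1/2}(S_m-m\phi'(\theta))$. By (6), $L=\exp(-\beta m-\theta m^{1/2}Z_m)$, so

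$$P(Z_m>-2)=\tilde E[L\,I(Z_m>-2)]\ge e^{-\beta m+\theta m^{1/2}}\,\tilde P(-2<Z_m\le-1).$$

By the classical CLT, the last probability has a positive limit. For large $m$, therefore,

$$P(Z_m>-2)>e^{-\beta m}\ge P(S_m>\alpha).$$

Both events are upper tails of $S_m$, so $\{S_m>\alpha\}\subset\{Z_m>-2\}$. On the latter event, $L\le e^{-\beta m+2\theta m^{1/2}}$. Hence

$$\tilde E[L^2I(S_m>\alpha)]\le e^{-\beta m+2\theta m^{1/2}}P(S_m>\alpha)\le e^{-2\beta m+2\theta m^{1/2}}.\qquad\square$$

Suppose also that $F'(\alpha)$ exists and is positive for each $m$, so that the variance constants are defined. Direct sampling has $F'(\alpha)^2\sigma^2=p(1-p)$, by Theorem 1 with $L=1$. Together with Theorem 2, this gives Glynn's comparison:

$$\lim_{m\to\infty}\frac1m\log\big(F'(\alpha)^2\sigma^2\big)=-\beta,\qquad\limsup_{m\to\infty}\frac1m\log\big(F'(\alpha)^2\sigma_2^2\big)\le-2\beta.$$

Li, Kaplan and Nakayama (2024) give a more detailed comparison of estimators for sums of many i.i.d. terms.
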